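# From Shallow to Deep Search: A Sharp Law of Structural Generalization in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a Transformer's accuracy on shallow search trees implies about its accuracy on deep ones. Consider softmax Transformers with a fixed number of layers, bounded weight norms and an analytic activation such as GELU or SiLU. Width, sequence length and positional encoding are arbitrary. If two such models agree within $\varepsilon$ on search traces of depth at most $d$, their worst-case disagreement at depth $D\ge 2d$ is, up to constant factors,
$$\varepsilon^{\Theta(1/\log(D/d))}+e^{-\Theta(d)}.$$
The upper bound has a distributional form with no additive distance between source and target. With a larger second term, it also covers the exact backtracking task. We derive an out-of-distribution (OOD) scaling law: $N$ shallow examples give minimax risk $N^{-\Theta(1/\log(D/d))}+e^{-\Theta(d)}$ at depth $D$. Finally, among continuous activations that are smooth near at least one point, the upper bound holds if and only if the activation is real analytic. The proof folds random levels of a deep tree into leaves and continues the risk analytically in the folding probability.

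## 1 Introduction

A language model that reasons by search writes a traversal of a tree. Shallow traversals are cheap to collect, while hard problems call for deep ones. Zhang et al. (2026) ask which architectures generalize across such structural shifts. They bound the target risk by the source risk plus a Lipschitz constant times a Wasserstein distance, and they obtain the size of the constant from assumptions on the risk function. The additive term persists however well the model fits its training data.

Their Experiment 7 points to a different regularity. On nested plans of a fixed length, models trained to depths $2,4,6,8$ succeed up to depths $2$, $4$–$5$, $6$–$9$ and $9$–$12$. The reach follows the training depth, with no systematic effect of width, layers or positional encoding. This raises a question that can be posed without assumptions on the risk: *if a Transformer has error $\varepsilon$ on trees of depth $d$, how wrong can it be on trees of depth $D$?*

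Existing theory does not settle this. Expressivity results show which solutions exist (Yao et al., 2021). Analyses of training cover particular models and tasks (T. Yang et al., 2026). Length generalization bounds assume agreement on all short inputs (Izzo et al., 2025; Henry et al., 2026) and restrict the positional information available to the model.

Our main contribution is a two-sided answer for norm-bounded softmax Transformers (Theorems 1 and 2). It holds for every model in the class, however it was trained. It has three consequences.

First, the guaranteed depth is a multiple of the training depth. For a fixed tolerance and large $d$, it is $d\cdot\varepsilon^{-\Theta(1)}$. An exact fit at depth $O(\log(1/\delta))$ gives error at most $\delta$ at every depth.

Second, power laws in the sample size survive a depth shift, with the exponent divided by $\log(D/d)$. Least squares attains this order, and no learner improves it.

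Third, the activation decides whether the guarantee holds (Theorem 3). At sequence lengths seen in training, learned absolute positional encoding (APE) enjoys the same guarantee as rotary position embedding (RoPE). A ReLU model, in contrast, can be exact at depth $d$ and fail at depth $2d$.

The constants depend on the number of layers and on the norm bound. This dependence is severe, and Proposition 1 shows that it must be.

## 2 Preliminaries and Measure-Theoretic Formulation

### 2.1 The Space of Search Traces

We use the bracket encoding of search from Zhang et al. (2026). The token $(_c$ opens a node of type $c\in\{1,\dots,k\}$, and $)_c$ backtracks from it. The vocabulary may also contain non-bracket tokens, such as evaluations.

A *trace* is a nonempty word $w=w_1\cdots w_T$ whose brackets form a prefix of a Dyck-$k$ word. Position $0$ holds a start token. The *height* $h_i$ is the number of nodes open after $w_i$, and the *depth* of $w$ is $\max_i h_i$. The *level* of a bracket $w_i$ is $\max(h_{i-1},h_i)$, so matching brackets share a level. Let $\pi(i)\le i$ be the opening position of the innermost node that is open after $w_i$, with $\pi(i)=0$ if there is none.

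Write $\mathcal Z_d$ for the traces of depth at most $d$, of any length. Throughout, $d$ is the source depth, $D$ is the target depth, and $K=D/d\ge2$. Logarithms are natural.

### 2.2 The Hypothesis Classes

**Definition 1 (Norm-Bounded Transformers).** Fix $L\ge1$, $B\ge1$ and an activation $\sigma$. A model in $\mathcal F=\mathcal F(L,B,\sigma)$ has any width $m$ and any numbers of heads and hidden units. Its embedding $x_i\in[-B,B]^m$ is an arbitrary function of $(w_i,i)$. Each of its $L$ layers applies
$$x_i\leftarrow x_i+W_O[o_i^1;\dots;o_i^H],\qquad x_i\leftarrow x_i+W_2\,\sigma(W_1x_i+b).$$
Each head returns
$$o_i=\frac{\sum_{j\le i}e^{s_{ij}}x_j}{\sum_{j\le i}e^{s_{ij}}},\qquad s_{ij}=\beta_{ij}+x_i^\top A_{ij}x_j .$$
The output is $f(w)=u^\top x_T$. The parameters satisfy the following conditions.

- The vector $u$ and every row of $W_O,W_1,W_2$ have $\ell_1$ norm at most $B$, and $\|b\|_\infty\le B$.
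- Each $A_{ij}$ has entrywise $\ell_1$ norm at most $B$.
- The positional biases $\beta_{ij}\in[-\infty,\infty)$ are arbitrary, with at least one finite value for each $i$.

Hidden units may be gated by $W_3x_i$, under the same row bound. The input of any sublayer may be normalized to $x/\sqrt{\eta+\|x\|_2^2/m}$, with $\eta\in[1/B,B]$.

The larger class $\mathcal F^+$ also allows *stack heads*, which return $o_i=x_{\pi(i)}$.

Value matrices are absorbed into $W_O$. The embedding covers APE, the matrices $A_{ij}$ cover RoPE, and the biases cover ALiBi, windows and attention sinks. A vector of logits is treated one coordinate at a time.

Stack heads resemble the attention patterns observed by Ebrahimi et al. (2020) and the structural masks of Sartran et al. (2022). One stack head reads the type of $w_{\pi(T)}$, the node that must be closed next. Thus $\mathcal F^+$ contains a model that backtracks exactly at every depth and length.

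Given a teacher $f^*$ and a probability measure $\mu$ on traces, the risk is $\mathcal R_\mu(f)=\int(f-f^*)^2\,d\mu$. If $f^*$ takes values $\pm1$, this dominates the zero-one risk of $\operatorname{sign}f$.

Unless stated otherwise, $\sigma$ is real analytic on $\mathbb R$. The constants $C\ge1$ and $\theta>0$ depend only on $(L,B,\sigma)$ and may change between statements.

### 2.3 Folding and the Shallow Image of a Measure

To *fold* a pair of levels $\{t,t+1\}$, rewrite each bracket that moves the height onto $t$ as $(_1$, and each bracket that moves it off $t$ as $)_1$. The two levels become leaves. For example, folding $\{1,2\}$ gives
$$(_a\,(_b\,(_c\,)_c\,)_b\,)_a\ \longmapsto\ (_1\,)_1\,(_c\,)_c\,(_1\,)_1 .$$

**Definition 2 (Folding Schemes).** We group the levels into $J$ *bands* and fix a budget $n$, in one of two ways.

- *Plain scheme, for $\mathcal F$.* The bands are $\{1,2\},\{3,4\},\dots$. Set $J=\lceil D/2\rceil$ and $n=d/4$.
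- *Anchored scheme, for $\mathcal F^+$.* Let $\ell=2\lceil2K\rceil$. The multiples of $\ell+1$ are *anchors* and are never folded. The $\ell$ levels between consecutive anchors form a band. Set $J=\lceil D/(\ell+1)\rceil$ and $n=d/(12K)$.

Split each band into consecutive pairs. For $w\in\mathcal Z_D$ and $z\in\{0,1\}^J$, obtain $w_z$ by simultaneously folding all pairs in each band $s$ with $z_s=0$. In particular, $w_{\mathbf 1}=w$. Write $|z|=\sum_s z_s$.

**Lemma 1 (Folding).** Suppose $n\ge1$. Then $J\le4Kn$, and for each fixed $w\in\mathcal Z_D$:

1. $w_z$ is a trace with the same length and the same number of brackets as $w$.
2. $w_z\in\mathcal Z_d$ whenever $|z|\le n$.
3. Each token of $w_z$ depends on at most one coordinate of $z$. In the anchored scheme, so does each pointer $\pi(i)$ of $w_z$.

The proof is in Appendix A.

**Definition 3 (Shallow Image).** Let $\mu$ be a probability measure on $\mathcal Z_D$, and let $r=1/(11K^2)$. Draw $w\sim\mu$, draw $p$ uniformly from $[0,r]$, and draw $z\sim\mathrm{Ber}(p)^J$. If $|z|>n$, reset $z$ to $\mathbf 0$. The law of $w_z$ is the *shallow image* $\mu^\flat$.

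For $n\ge1$, the measure $\mu^\flat$ is supported on $\mathcal Z_d$. Sampling its traces requires only unlabeled deep traces.

## 3 Analyticity of the Structural Risk

The parameter $p$ interpolates between shallow traces near $p=0$ and the target at $p=1$. We show that the risk is a bounded analytic function of $p$, uniformly in depth, length and width.

**Definition 4 (Local Functions).** A real function $g$ on traces is *$(M,G)$-local*, for $M,G\ge1$, if it has a randomized sampler with the following property. Given $T$, the sampler makes $Q$ adaptive queries, each asking for one token $w_i$ or one pointer $\pi(i)$. It returns $Y\in[-M,M]$, and on every trace
$$\mathbb E\,Y=g(w),\qquad \mathbb E\,e^{Q/G}\le e .$$
We call $g$ *token-local* if no pointers are queried. We may always round $G$ up to an integer.

**Lemma 2 (Transformers Are Local).** There are $M,G$, depending only on $(L,B,\sigma)$, such that $f-f^*$ and $(f-f^*)^2$ are $(M,G)$-local for all $f,f^*\in\mathcal F^+$. They are token-local if $f,f^*\in\mathcal F$.

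*Proof Sketch.* A weighted sum is sampled by choosing one term, so neither width nor length affects the cost. Analytic nonlinearities, including the division in softmax, are sampled exactly by the Bernoulli factories of Nacu and Peres (2005). See Appendix B.1.

**Lemma 3 (Complex Extension).** Let $g$ be $(M,G)$-local, and token-local if the plain scheme is used. For any probability measure $\mu$ on $\mathcal Z_D$, the polynomial
$$F(p)=\int\mathbb E_{z\sim\mathrm{Ber}(p)^J}\,g(w_z)\,d\mu(w)$$
satisfies $|F(p)|\le eM$ at every complex $p$ within distance $1/(2G)$ of $[0,1]$.

*Proof Sketch.* Each query reveals at most one coordinate of $z$, and each revealed coordinate costs a factor $|p|+|1-p|$. See Appendix B.2.

**Lemma 4 (Propagation of Smallness).** Let $G$ be a positive integer. Let $F$ be a polynomial with $|F|\le1$ within distance $1/(2G)$ of $[0,1]$. For $0<r\le1$, put $\delta=r^{-1}\int_0^r|F|$. Then
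$$|F(1)|\le2\,\delta^{\,\omega/\log(56/r)},\qquad \omega=2^{-128G}\log2 .$$

*Proof Sketch.* Taylor truncation carries the bound from $[0,r]$ to a disc of fixed radius. The three-circles theorem carries it from that disc to $1$. See Appendix B.3.

## 4 The Main Bound

**Theorem 1 (The Transfer Bound).** Let $f,f^*\in\mathcal F$ with the plain scheme, or $f,f^*\in\mathcal F^+$ with the anchored scheme, and suppose $n\ge1$. Let $\mu_T$ be any target measure on $\mathcal Z_D$. Let $\mu_S$ be any source measure with $\mu_T^\flat\le\kappa\mu_S$. Then
$$\mathcal R_{\mu_T}(f)\le C\Big[\big(\kappa\,\mathcal R_{\mu_S}(f)\big)^{\theta/\log K}+e^{-\theta n}\Big].$$

*Proof Sketch.* Take $g=(f-f^*)^2$ in Lemma 3. Then $F(1)$ is the target risk, and the average of $F$ on $[0,r]$ is the risk under $\mu_T^\flat$, up to $O(K^{-n})$. Apply Lemma 4. See Appendix C.1.

One may take $\mu_S=\mu_T^\flat$ and $\kappa=1$. If all target traces have depth $D$, the two measures then have disjoint supports, and their depth distributions are at Wasserstein distance at least $D-d$. The target risk still falls to $Ce^{-\theta n}$ as the source risk vanishes.

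For the worst case, define
$$\mathcal E(d,D,\varepsilon)=\sup\big\{|f(w)-f^*(w)|:\ w\in\mathcal Z_D,\ f,f^*\in\mathcal F,\ |f-f^*|\le\varepsilon\text{ on }\mathcal Z_d\big\}.$$

**Theorem 2 (The Depth Extrapolation Law).** For all $d\ge1$, $D\ge2d$ and $0\le\varepsilon\le1$,
$$\mathcal E(d,D,\varepsilon)\le C\big(\varepsilon^{\theta/\log K}+e^{-\theta d}\big).\tag{UB}$$
If $L\ge2$, then also
$$\mathcal E(d,D,\varepsilon)\ge \tfrac1{1500}\big(\varepsilon^{5/\log K}+e^{-5d}\big).\tag{LB}$$
Both bounds hold for $\mathcal F^+$, with $e^{-\theta d/K}$ in place of $e^{-\theta d}$ in (UB).

*Proof Sketch.* For (UB), run the argument of Theorem 1 on a point mass. For (LB), one layer computes a normalized height. A second layer evaluates a function with many zeros at shallow heights. See Appendix C.2.

The proof of (UB) uses only shallow traces with the same length and bracket count as the test trace. It therefore applies to fixed-size plans such as those of Zhang et al. (2026).

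**Corollary 1 (Reach Is Proportional to Training Depth).** Fix $L\ge2$ and $0<\delta<1/1500$. There are $a,a',d_0>0$ such that, for all $d\ge d_0$, $D\ge2d$ and $0<\varepsilon\le 1$,
$$D\le d\,\varepsilon^{-a}\ \Longrightarrow\ \mathcal E\le\delta,\qquad\qquad D>d\,\varepsilon^{-a'}\ \Longrightarrow\ \mathcal E>\delta .$$

*Proof.* In Theorem 2, take $d_0=\theta^{-1}\log(2C/\delta)$, $a=\theta/\log(2C/\delta)$ and $a'=5/\log(1/(1500\delta))$. ∎

Uniform bounds also control generation. Suppose every logit of the student is within $\delta$ of the teacher's on $\mathcal Z_D$. Suppose the teacher's greedy trace stays in $\mathcal Z_D$, with its top logit leading by more than $2\delta$ at each step. By induction on the step, the student generates the same trace, whatever its length.

For the statistical form of the law, a learner is given a finite class $\mathcal H\subset\mathcal F$ and a target $\mu_T$ on $\mathcal Z_D$. It chooses $N$ traces in $\mathcal Z_d$, possibly adaptively. On each, it observes an unknown $f^*\in\mathcal H$ with independent standard Gaussian noise. Let $\mathfrak M_N$ be the minimax expected target risk, maximized over $\mu_T$ and over classes with $2\le|\mathcal H|\le e^{\sqrt N}$.

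**Corollary 2 (The OOD Scaling Law).** For $L\ge2$ and $d\ge4$, there is an absolute constant $c>0$ such that
$$c\big(N^{-5/\log K}+e^{-10d}\big)\le\mathfrak M_N\le C\big(N^{-\theta/\log K}+e^{-\theta d}\big).$$
Least squares on independent samples from $\mu_T^\flat$ attains the upper bound.

The proof is in Appendix C.3.

## 5 Which Architectural Choices Matter

Width and positional encoding do not enter (UB). The activation does, and the condition on it is exact.

**Theorem 3 (Characterization of Activations).** Let $\sigma:\mathbb R\to\mathbb R$ be continuous, and infinitely differentiable near some point. The following are equivalent.

1. For every $L$ and $B$, (UB) holds with some $C$ and $\theta$.
2. For $L=1$ and every $B$, (UB) holds with some $C$ and $\theta$.
3. $\sigma$ is real analytic on $\mathbb R$.

*Proof Sketch.* A one-layer model can be nearly zero on shallow traces while its deep value equals the error of the best polynomial approximation to $\sigma$. Under (UB) these errors decay geometrically in the degree, which forces analyticity. See Appendix D.1.

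Thus GELU, SiLU and tanh satisfy the law, while ReLU, squared ReLU and ELU do not. The bounds on attention scores and on layers are also needed.

**Proposition 1 (Sharp Attention and Extra Layers Can Hide Failures).** For every activation and every $d$:

1. Some one-layer model with norm bound $B$ has $|f|\le de^{-B}$ on $\mathcal Z_d$, and $f=1$ on a trace of depth $d+1$.
2. For $L\ge2$, some $L$-layer model with $B=1$ has $|f|\le\exp(-\exp(2^{L-5}))$ on $\mathcal Z_d$, and $f\ge c$ on a trace of depth $2d$. Here $c>0$ is absolute.

The proof is in Appendix D.2. Zhang et al. (2026) argue that more layers are needed to *represent* deep search. Part 2 shows that more layers also make deep behavior much harder to *certify* from shallow data.

## 6 Related Work

**Hierarchical structure and depth generalization.** Hahn (2020) proves limits of self-attention on Dyck languages, and Yao et al. (2021) construct networks for their bounded-depth versions. T. Yang et al. (2026) show that a particular Transformer, trained by reinforcement learning on trees of depths one and two, learns depth-first search. H. Yang et al. (2026) study shallow-to-deep extrapolation in looped Transformers. Our bounds concern every model that fits the data.

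**Length generalization.** Huang et al. (2025) prove identification in the limit. Izzo et al. (2025) give quantitative bounds for one and two layers by simulating a long input with a short one, and their work is the closest to ours. Henry et al. (2026) treat multi-layer fixed-precision models without positional encodings. A. Yang et al. (2026) show that computable length bounds for exact identification do not exist in general. Simulation by a single input cannot give (UB): the normalized height in Appendix C.2 equals $1$ on a deep trace and is at most $1/K$ on every shallow one.

**Transfer and analytic continuation.** Additive optimal transport bounds appear in Redko et al. (2017) and Zhang et al. (2026). Hanneke and Kpotufe (2019) introduce transfer exponents relating source and target risks. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials. Hölder stability of analytic continuation is classical (see Demanet and Townsend, 2019; Trefethen, 2020), and Lemma 4 is an estimate of that kind. Moitra and Saks (2013) use the three-circles theorem to invert random erasures. Dughmi et al. (2017) use Bernoulli factories to sample exponential weights. Folding is what lets us apply these tools to the depth of a search tree.

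## 7 Conclusion and Limitations

For norm-bounded analytic Transformers, accuracy at depth $d$ controls accuracy at depth $D$ with an exponent of order exactly $1/\log(D/d)$. This holds for every width and positional encoding, and it determines the minimax scaling law under depth shift.

**Limitations and future work.** The law has the proportional form seen in Experiment 7 of Zhang et al. (2026), but its worst-case constants are far too weak to predict the measured depths. Practical constants would have to come from properties of training. We assume exact arithmetic and training traces as long as the test traces. Theorem 1 requires the source to cover the shallow image of the target. Formats with further constraints, such as printed depths or Countdown arithmetic, need not be closed under folding. With stack heads, the term in $\varepsilon$ is sharp, but the gap between the floors $e^{-\theta d/K}$ and $e^{-5d}$ remains open.

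## Appendix A: Proof of the Folding Lemma

All heights and levels below refer to $w$.

**Validity.** Folding $\{t,t+1\}$ rewrites exactly the brackets of levels $t$ and $t+1$. After a bracket moves onto $t$, the next bracket, if there is one, moves off $t$. Since $t\ge1$, every bracket moving off $t$ arises in this way. The rewritten brackets therefore form childless nodes, the last of which may still be open.

The other brackets are those of $w$ with whole levels deleted, so they are well nested and keep their partners. Inserting childless nodes preserves this. Hence $w_z$ is a trace, with brackets at the same positions as $w$. Its depth is at most one plus the number of unfolded levels in $\{1,\dots,D\}$.

**Depth.** Let $|z|\le n$. In the plain scheme $d\ge4$, the depth is at most $2n+1\le d$, and $J\le D=4Kn$.

In the anchored scheme $d\ge12$ and $4K\le\ell\le6K$. There are at most $d/4$ anchors in $\{1,\dots,D\}$. The depth is therefore at most $d/4+6Kn+1=3d/4+1\le d$. Also $J\le d/4+1\le d/3=4Kn$.

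**Dependence on $z$.** A bracket depends only on the band containing its level, and other tokens do not change. For the pointer at $i$ in the anchored scheme, there are three cases.

- If $h_i=0$ or level $h_i$ is unfolded, the pointer is the same as in $w$.
- If $h_i$ is the smaller level of a folded pair, the pointer is the last bracket position at or before $i$.
- If $h_i$ is the larger level of a folded pair, no new leaf is open and the whole band is folded. The pointer is the opening position of the node of $w$ that is open at $i$ and lies at the anchor preceding the band. It is $0$ if that anchor is $0$.

Which case occurs depends only on $w$ and on the coordinate of the band containing $h_i$. ∎

## Appendix B: Proofs of the Analyticity Results

### B.1 Proof of Lemma 2

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21).

> Let $I\subset(0,1)$ be a closed interval and $\psi:I\to(0,1)$ real analytic. Some algorithm, given independent tosses of a coin of unknown bias $p\in I$, stops after $\tau$ tosses and outputs a bit of bias exactly $\psi(p)$. Moreover $\Pr_p(\tau>t)\le C_0\rho^t$, with $C_0$ and $\rho<1$ independent of $p\in I$.

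In particular, there is $a\ge1$ with $\mathbb E_p e^{\tau/a}\le e$ for all $p\in I$. We first prove four closure rules for $(M,G)$-local functions.

**(i) Linear combinations.** Suppose $\sum_j|c_j|\le S$, with $S\ge1$. Choose $j$ with probability $|c_j|/S$, sample $g_j$, and multiply by $S\operatorname{sign}c_j$. With the remaining probability, return $0$. So $\sum_jc_jg_j$ is $(SM,G)$-local.

**(ii) Products.** Multiply two independent samples. By Jensen's inequality, $\mathbb Ee^{(Q_1+Q_2)/(2G)}\le e$. So $g_1g_2$ is $(M^2,2G)$-local.

**(iii) Pointers.** Query $\pi(i)$ and sample $g_{\pi(i)}$. Jensen's inequality gives $\mathbb Ee^{(1+Q)/(G+1)}\le e$. So $w\mapsto g_{\pi(i)}(w)$ is $(M,G+1)$-local.

**(iv) Analytic maps.** Suppose $g$ takes values in a compact interval $I_0\subset[-M,M]$, and $\varphi$ is analytic near $I_0$. Each sample $Y$ yields a coin of bias $\frac12+Y/(4M)$, whose unconditional bias is $p=\frac12+g(w)/(4M)$. Put $M'=1+\max_{I_0}|\varphi|$, and apply the quoted result to
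$$\psi(p)=\tfrac12+\frac{\varphi(4M(p-\frac12))}{2M'} .$$
Return $M'$ or $-M'$ according to the output bit. The mean is $\varphi(g(w))$.

Let $Q_t$ be the cost of the $t$-th sample. Jensen's inequality gives $\mathbb Ee^{Q_t/(aG)}\le e^{1/a}$. Hence
$$X_t=\exp\Big(\frac{Q_1+\dots+Q_t}{aG}-\frac ta\Big)$$
is a nonnegative supermartingale, and $\mathbb EX_\tau\le1$. By Cauchy–Schwarz,
$$\mathbb E\exp\Big(\frac{Q_1+\dots+Q_\tau}{2aG}\Big)=\mathbb E\big[X_\tau^{1/2}e^{\tau/(2a)}\big]\le e^{1/2}.$$
So $\varphi\circ g$ is $(M',2aG)$-local, where $M'$ and $a$ depend only on $(M,I_0,\varphi)$.

**Induction over sublayers.** Embedding coordinates are $(B,1)$-local. Suppose that all coordinates at all positions are $(M,G)$-local, and hence bounded by $M$. The content score $c_{ij}=x_i^\top A_{ij}x_j$ is $(BM^2,2G)$-local by (i) and (ii). Let $\alpha_{ij}=e^{\beta_{ij}}/\sum_{j'\le i}e^{\beta_{ij'}}$, which does not depend on the tokens. Then
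$$o_i=\Big(\sum_{j\le i}\alpha_{ij}e^{c_{ij}}x_j\Big)\Big(\sum_{j\le i}\alpha_{ij}e^{c_{ij}}\Big)^{-1}.$$
Both sums are convex combinations, and the second lies in $[e^{-BM^2},e^{BM^2}]$. Rules (i), (ii) and (iv), with $\varphi(t)=e^t$ and $\varphi(t)=1/t$, show that each coordinate of $o_i$ is local. Stack heads use (iii).

For normalization, $\|x\|_2^2/m$ is a convex combination of squares, and we apply (iv) to $t^{-1/2}$ on $[1/B,B+M^2]$. Activations use (iv), and gates use (ii). Projections, residual sums and the readout use (i).

At every step the new constants depend only on the old ones and on $(B,\sigma)$. One more use of (i) and (ii) handles $f-f^*$ and its square. Only stack heads query pointers. ∎

### B.2 Proof of Lemma 3

It suffices to treat a single $w$ and then integrate over $\mu$. Fix the internal randomness of the sampler. Almost surely it halts on all of the finitely many traces $w_z$.

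By Lemma 1, each query to $w_z$ is answered by reading at most one coordinate of $z$. The sampler thus becomes a decision tree on $z$ that reads no coordinate twice. A leaf $v$ has an output $Y_v$, and its path reads $a_v$ ones and $b_v$ zeros, with $a_v+b_v\le Q$. Averaging over the internal randomness gives the polynomial identity
$$F(p)=\mathbb E\sum_vY_v\,p^{a_v}(1-p)^{b_v}.$$

For complex $p$ within $1/(2G)$ of $[0,1]$, put $t=|p|+|1-p|$ and $p'=|p|/t$. Then $1\le t\le1+1/G\le e^{1/G}$, and
$$|F(p)|\le M\,\mathbb E\sum_vt^{a_v+b_v}(p')^{a_v}(1-p')^{b_v}\le M\,\mathbb E_{z\sim\mathrm{Ber}(p')^J}\,\mathbb E\,e^{Q/G}\le eM.\qquad∎$$

### B.3 Proof of Lemma 4

If $\delta=0$, then $F=0$. So assume $0<\delta\le1$. Let $s=1/(128G)$ and $I=[0,sr]$. The average of $|F|$ on $I$ is at most $\delta/s$.

Let $P$ consist of the first $q$ terms of the Taylor series of $F$ at $0$. Cauchy's estimate on the disc of radius $64s$ gives
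$$|F(p)-P(p)|\le2\big(|p|/(64s)\big)^q\qquad(|p|\le s).$$
The average of $|P|$ on $I$ is therefore at most $A=\delta/s+2(r/64)^q$.

Expand $P$ in Legendre polynomials $\Lambda_j(x)$, $j<q$, where $x=2p/(sr)-1$. Since $|\Lambda_j|\le1$ on $[-1,1]$, the $j$-th coefficient is at most $(2j+1)A$ in absolute value. For $|p|\le s$ we have $|x|\le3/r$, and Laplace's integral formula gives $|\Lambda_j(x)|\le(2|x|+1)^j\le(7/r)^j$. Using $\sum_{j<q}(2j+1)=q^2\le4^q$, we obtain
$$\max_{|p|\le s}|F(p)|\le(28/r)^qA+2\cdot64^{-q}\le(28/r)^q\,\delta/s+4\cdot2^{-q}.$$
Choose $q=\lfloor\log(1/\delta)/\log(56/r)\rfloor$. The right side is then at most
$$\eta=(2/s+8)\,\delta^{\log2/\log(56/r)}.$$

Suppose $|F|\le\eta'$ on the disc of radius $s$ about a point $x\in[0,1]$. Hadamard's three-circles theorem, with radii $s,2s,4s$, gives $|F|\le\sqrt{\eta'}$ on the concentric disc of radius $2s$. That disc contains the disc of radius $s$ about $x+s$. After $1/s$ steps, $|F(1)|\le\eta^{2^{-1/s}}$. Since $(2/s+8)^{2^{-1/s}}\le2$, the lemma follows. ∎

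## Appendix C: Proofs of the Main Theorems and the Scaling Law

### C.1 Proof of Theorem 1

Let $g$, $\mu$ and $F$ be as in Lemma 3. For $p\le r=1/(11K^2)$, the Chernoff bound and $J\le4Kn$ give
$$\Pr(|z|>n)\le(eJp/n)^n\le(4eKr)^n\le K^{-n}.$$
By Definition 3,
$$\frac1r\int_0^r|F|\le\int|g|\,d\mu^\flat+MK^{-n}.$$

Apply Lemma 4 to $F/(eM)$. We have $F(1)=\int g\,d\mu$ and $\log(56/r)=\log(616K^2)\le12\log K$. Set $\theta=\omega/12$. The map $x\mapsto x^{\theta/\log K}$ is subadditive, so
$$\Big|\int g\,d\mu\Big|\le6M\Big[\Big(\frac1M\int|g|\,d\mu^\flat\Big)^{\theta/\log K}+e^{-\theta n}\Big].\tag{1}$$
Take $\mu=\mu_T$ and $g=(f-f^*)^2$, which is allowed by Lemma 2. Since $\mathcal R_{\mu_T^\flat}(f)\le\kappa\mathcal R_{\mu_S}(f)$, the theorem follows. ∎

### C.2 Proof of Theorem 2

**Upper bound.** If $n\ge1$, apply (1) to $g=f-f^*$ and the point mass at $w$. Its shallow image is supported on $\mathcal Z_d$, where $|g|\le\varepsilon$. Substitute $n=d/4$ or $n=d/(12K)$ and reduce $\theta$. If $n<1$, the claim follows from $|g|\le M$ by enlarging $C$.

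**A height feature.** For the lower bound, take $f^*=0$ and set the feed-forward sublayers of $f$ to zero. The embedding holds the constant $1$, the indicators of the start token and of its complement, the step $h_i-h_{i-1}$ (zero at position $0$), and two empty coordinates.

The first layer has one head with $A_{ij}=0$. Its biases put weight $1/D$ on each position $1,\dots,\min(i,D)$, and the remaining weight on position $0$. It writes
$$\xi_i=h_{\min(i,D)}/D$$
into an empty coordinate. Let $\xi=\xi_T$. On $\mathcal Z_d$ we have $\xi\in\{0,1/D,\dots,d/D\}$. On the trace $w^\circ$ of $D$ opening brackets, $\xi=1$.

In the second layer, consider a head that sees only positions $0$ and $i$, with biases $0$ and $\log t$ and content score $\xi_j$. At position $T$, its average of the start indicator is $1/(1+te^\xi)$. With $B=1$ we can therefore output any finite sum
$$\sum_a\frac{c_a}{1+t_ae^\xi},\qquad t_a>0,\quad\sum_a|c_a|\le1.\tag{2}$$

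**Placing zeros.** For $1\le q\le d+1$, let $v_a=1+a/q$ and
$$\varphi(u)=\frac{\prod_{j=0}^{q-1}(u-e^{j/D})}{\prod_{a=0}^q(u+v_a)}=\sum_{a=0}^q\frac{\rho_a}{u+v_a}.$$
Since $j/D\le\frac12$, the residues satisfy $|\rho_a|\le4^qq^q/(a!\,(q-a)!)$. Hence $\sum_a|\rho_a|\le8^qq^q/q!\le22^q$. As $v_a\ge1$, the function $f=22^{-q}\varphi(e^\xi)$ has the form (2).

On $\mathcal Z_d$, each numerator factor is at most $2/K$ in absolute value, and each denominator factor is at least $2$. So $|f|\le K^{-q}$ there. If $q=d+1$, then $f=0$ on $\mathcal Z_d$.

At $w^\circ$, each numerator factor is at least $e-\sqrt e>1$, and each denominator factor is less than $5$. So $f(w^\circ)\ge110^{-q}/5\ge e^{-5q}/5$.

Choose $q=1+\min\{d,\lfloor\log(1/\varepsilon)/\log K\rfloor\}$, with $q=d+1$ if $\varepsilon=0$. Then $|f|\le\varepsilon$ on $\mathcal Z_d$, and
$$f(w^\circ)\ge\frac{e^{-5}}5\max\big\{\varepsilon^{5/\log K},\,e^{-5d}\big\}.\tag{3}$$
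Since $10e^5<1500$, this proves (LB). ∎

**Remark.** If only traces of length $D$ are considered, uniform attention computes $\xi$ with $B=2$. One feed-forward sublayer with logistic activation then computes the same $f$. In that setting the lower bound needs no positional information, and it holds unchanged under RoPE.

### C.3 Proof of Corollary 2

**Upper bound.** Let $\zeta$ denote the noise. The empirical squared loss of $f$ minus that of $f^*$ is an average of $N$ independent copies of
$$(f-f^*)^2-2\zeta(f-f^*).$$
These have mean $\mathcal R_{\mu_T^\flat}(f)$. They are uniformly sub-Gaussian, because $|f-f^*|\le M$. The average is nonpositive at the least-squares solution $\hat f$. The sub-Gaussian maximal inequality therefore gives
$$\mathbb E\,\mathcal R_{\mu_T^\flat}(\hat f)\le C\sqrt{\log|\mathcal H|/N}\le CN^{-1/4}.$$
Apply Theorem 1 and Jensen's inequality, and reduce $\theta$.

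**Lower bound.** Take $\mathcal H=\{0,f\}$, with $f$ from (3) for $\varepsilon=N^{-1/2}$. Let $\mu_T$ be the point mass at $w^\circ$. By the chain rule, the two laws of the learner's transcript have Kullback–Leibler divergence at most $N\varepsilon^2/2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Under one of the two teachers, the prediction at $w^\circ$ therefore errs by at least $f(w^\circ)/2$ with probability at least $\frac14$. The expected risk is at least $f(w^\circ)^2/16$, and (3) completes the proof. ∎

## Appendix D: Proofs of the Architectural Results

### D.1 Proof of Theorem 3

Theorem 2 shows that statement 3 implies statement 1, which implies statement 2. Assume statement 2. Let $\sigma$ be smooth near $b$, and fix $R>0$. Let $E_q$ be the uniform distance on $[b-R,b+R]$ from $\sigma$ to the polynomials of degree less than $q$.

We use two classical facts (DeVore and Lorentz, 1993).

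- By Chebyshev's alternation theorem, there are $a_0,\dots,a_q\in[-R,R]$ and coefficients with $\sum_j|c_j|=1$ such that $\sum_jc_ja_j^t=0$ for $0\le t<q$, and $|\sum_jc_j\sigma(b+a_j)|=E_q$.
- By Bernstein's theorem, if $E_q$ decays geometrically in $q$, then $\sigma$ is analytic on the interval.

One attention sublayer computes $\xi$ as in Appendix C.2. The following feed-forward sublayer outputs
$$f=\sum_jc_j\,\sigma(b+a_j\xi).$$
This model has $L=1$ and $B=\max\{1,R,|b|\}$, independently of $q$, $d$ and $D$. At $w^\circ$ we have $|f|=E_q$.

On $\mathcal Z_d$ we have $0\le\xi\le1/K$. For large $K$, Taylor's theorem at $b$ and the vanishing moments give $|f|\le C_qK^{-q}$, with $C_q$ independent of $d$ and $K$. Applying (UB) with $f^*=0$ and integer $K$ gives
$$E_q\le C\big((C_qK^{-q})^{\theta/\log K}+e^{-\theta d}\big)=C\big(C_q^{\theta/\log K}e^{-\theta q}+e^{-\theta d}\big).$$
Letting $d\to\infty$ and $K\to\infty$ yields $E_q\le Ce^{-\theta q}$. So $\sigma$ is analytic on $(b-R,b+R)$, and $R$ was arbitrary. ∎

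For ReLU the failure is explicit. With $D=2d$, the model $f=\mathrm{ReLU}(\xi-\frac12)$ vanishes on $\mathcal Z_d$ and equals $\frac12$ at $w^\circ$.

### D.2 Proof of Proposition 1

**Part 1.** Let one head see positions $\max(0,i-d),\dots,i$. Give score $0$ to opening brackets and score $B$ to all other tokens. Output the average of the indicator of an opening bracket. On $\mathcal Z_d$, every window contains a token that is not an opening bracket, so the output is at most $de^{-B}$. On the trace of $d+1$ opening brackets, the output is $1$.

**Part 2.** Let $S(y)=1/(1+e^{-y})$ and $\Psi(y)=\exp(-e^{-y/4})$. The densities $S'$ and $\Psi'$ have characteristic functions $\pi\lambda/\sinh(\pi\lambda)$ and $\Gamma(1-4i\lambda)$. By Stirling's formula, the second divided by the first is analytic and exponentially decaying in a strip around the real axis. It is therefore the Fourier transform of a real Schwartz function $\rho$, and
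$$\Psi(y)=\int S(y-b)\rho(b)\,db,\qquad 1\le\|\rho\|_1<\infty.$$

Take $D=2d$. The first layer computes $\xi$. Each of the next $L-2$ layers doubles it, using a head that attends to the current position. As in (2), but reading the complement of the start indicator, the last layer outputs any finite sum $\sum_ac_aS(2^{L-2}\xi-b_a)$ with $\sum_a|c_a|\le1$.

Since $S$ is bounded and Lipschitz, these sums approximate
$$\frac{\Psi\big(2^{L-2}(\xi-1)\big)}{2\|\rho\|_1}$$
uniformly, to any accuracy. On $\mathcal Z_d$ we have $\xi\le\frac12$, so this function is at most $\frac12\exp(-\exp(2^{L-5}))$. At $w^\circ$ it equals $1/(2e\|\rho\|_1)$. A sufficiently accurate approximation proves the claim with $c=1/(6\|\rho\|_1)$. ∎
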